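# DYADIC MINGLING: A FACTOR-TWO CUT FOR MIXED-INTEGER KNAPSACK SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer rounding (MIR), superadditive lifting and mingling produce cuts from one row of a mixed-integer program. They come with no guarantee relative to the convex hull of a general row.

In this paper we give a procedure with such a guarantee. It applies to every rational row with one nonnegative continuous variable and nonnegative integer variables, whatever the signs of the coefficients and whether or not the upper bounds are finite. Given a point, it returns one valid inequality in polynomial time, without solving a linear program. If the point satisfies this inequality, the procedure also exhibits a point of the convex hull that has the same continuous value and whose distance to each bound is within a factor two of the original. For finite bounds, the result extends to several bounded continuous variables and to monotone convex functions of the row. In the same measure, MIR and mingling inequalities have factor $\Omega(\sqrt n)$ on some rows with $n$ binary variables, and split cuts need at least $\log_2 n-4$ rounds to reach factor two on those rows.

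**Keywords:** Cutting planes, mingling, lifting, knapsack polyhedra, approximate separation.

## 1. Introduction

Many cuts used in mixed-integer programming are derived from a single, possibly aggregated, row and the bounds on its variables. The underlying relaxation is the mixed-integer knapsack set

$$K=\{(x,s)\in\mathbb Z^n\times\mathbb R:\ ax+s\ge b,\ \ 0\le x\le u,\ \ s\ge 0\}. \tag{1}$$

We take $b$ and the coefficients $a_i\neq0$ to be integers, which for rational data is a matter of scaling. Each $u_i$ is a positive integer or infinite. A pure integer row corresponds to the face $s=0$.

Complemented MIR inequalities [16] use one bound of each variable. The mingling inequalities of Atamtürk and Günlük [1] use both bounds of some variables, and they recover several families that had been found by superadditive lifting. Later work extended them to $n$ rounding steps [2] and developed related lifted inequalities for nonlinear rows [15]. Fukasawa and Goycoolea [9] compared MIR cuts computationally with all valid inequalities for a row.

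Behind these studies is the question of whether a direct procedure can be nearly as strong as all valid inequalities, on every row. Exactness is too much to ask. For $a>0$, $u=\mathbf 1$ and $b=\frac12\sum_i a_i$, deciding whether $(\frac12\mathbf 1,0)\in\operatorname{conv}(K)$ is the partition problem. We therefore need a measure of strength that does not depend on which variables are complemented.

**Definition 1.** A relaxation $R\subseteq\{0\le x\le u,\ s\ge0\}$ of $K$ has *factor* $\kappa\ge1$ if for every $(x,s)\in R$ there is $(x',s')\in\operatorname{conv}(K)$ with $s'\le\kappa s$ and

$$\frac{x_i}{\kappa}\le x_i'\le\kappa x_i,\qquad \frac{u_i-x_i}{\kappa}\le u_i-x_i'\le\kappa(u_i-x_i)\qquad\text{for all } i.$$

The second condition is omitted if $u_i=\infty$.

This measure controls every valid inequality. Write one as $g\le f$, where $g$ is a nonnegative combination of $1$, the $x_i$ and the $u_i-x_i$, and $f$ is a nonnegative combination of these and $s$. Then $g\le\kappa^2f$ holds on $R$. If $f$ or $g$ is constant, then $g\le\kappa f$ holds, which is the usual notion of strength for packing and covering problems [10].

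For $0\le x^*\le u$, define

$$\hat x_i=\begin{cases}\min\{2x_i^*,\ (u_i+x_i^*)/2\},& a_i>0,\\ \max\{x_i^*/2,\ 2x_i^*-u_i\},& a_i<0.\end{cases} \tag{2}$$

Passing from $x^*$ to $\hat x$ changes each distance to a bound by a factor of at most two. Our main result is the following.

**Theorem 1.** *Given $K$ and a rational $x^*$ with $0\le x^*\le u$, the procedure of Section 3 computes in polynomial time*

1. *a valid inequality $\pi x+s\ge\gamma$ for $K$, in which each $|\pi_i|$ is zero or a power of two, and*
2. *a convex combination $(\hat x,\hat s)$ of at most $n+1$ points of $K$, with $\hat x$ given by (2),*

*such that*

$$\gamma-\pi x^*\ \ge\ \hat s. \tag{3}$$

*Hence, for every $s^*$, either $(x^*,s^*)$ violates the inequality or $(\hat x,s^*)\in\operatorname{conv}(K)$. In particular, these inequalities and the bounds form a relaxation with factor two.*

Thus one cut bounds $s$ at $x^*$ at least as well as all valid inequalities together bound it at $\hat x$. The procedure makes two passes over the variables. The first rounds them greedily, from the largest coefficient to the smallest. The second lifts them in the opposite order and rounds each lifting coefficient to a power of two.

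The closest earlier guarantees concern one side of the box. Consider a 0-1 row with $a>0$. The knapsack cover inequalities of Carr, Fleischer, Leung and Phillips [5] ensure that $\min\{2x^*,\mathbf 1\}$ lies in the convex hull. The standard bound for packing rows (see [4]) ensures the same for $(\mathbf 1+x^*)/2$. Theorem 1 gives the coordinatewise minimum of these two points, and Section 5 shows that using both families together does not.

Extended formulations with ratio $1+\epsilon$ are known for packing or covering objectives [3, 12]. Approximation algorithms can also be turned into separation routines by the ellipsoid method [6], and we do not claim that two is the best factor attainable by such means. What is new here is a two-sided guarantee for arbitrary rows, obtained from one explicit inequality and an explicit certificate.

The ingredients have precedents. The first pass is a fractional form of Graham's largest-first rule [11]. It orders each variable oppositely to the current partial sum, as in the rearrangement algorithm [19]. The second pass is a rounded form of sequential lifting [17]. Its exchange argument is of the kind used for knapsacks with divisible weights [13, 18], but here the divisibility is imposed on the cut and the row is arbitrary.

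Section 2 presents a set on which the bounds matter at many scales. Section 3 proves Theorem 1, and Section 4 extends it. Section 5 gives the lower bounds for MIR, mingling and split cuts, and Section 6 concludes.

## 2. A simple set

For $m\ge2$, let $M=2m^2$ and define

$$d_1=M,\qquad a_k=M^kd_k,\qquad d_{k+1}=Ma_k.$$

Consider the set with $n=2m$ binary variables

$$S_m=\Big\{(x,y,s)\in\{0,1\}^{m}\times\{0,1\}^m\times\mathbb R_+:\ \sum_{k=1}^m a_kx_k-\sum_{k=1}^m d_ky_k+s\ge0\Big\}.$$

We call $(x_k,y_k)$ *block* $k$. The supply $a_k$ far exceeds the demand $d_k$, but it is far too small for any later demand. This gives the valid inequality

$$\sum_{k=1}^m d_kx_k+s\ \ge\ \frac12\sum_{k=1}^m d_ky_k. \tag{4}$$

To verify it, suppose $y\ne0$ and let $k$ be the largest index with $y_k=1$. The right-hand side is at most $\frac23d_k$. If $x_l=1$ for some $l\ge k$, the left-hand side is at least $d_k$. Otherwise $s\ge d_k-\sum_{l<k}a_l\ge\frac34d_k$.

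For $\sigma\ge0$, let $z(\sigma)$ be the point

$$x_k=\frac1{md_k},\qquad y_k=\frac1{d_k}\qquad(k=1,\dots,m),\qquad s=\sigma .$$

It satisfies the defining row of $S_m$.

**Lemma 1.** *If a relaxation of $S_m$ contains $z(\sigma)$ and has factor $\kappa$, then $\kappa^2\ge m/(2\sigma+2)$.*

*Proof.* The point given by Definition 1 satisfies (4). Therefore $\kappa+\kappa\sigma\ge m/(2\kappa)$. □

A relaxation with constant factor must therefore charge $s$ for a constant fraction of the blocks at once. Inequality (4) does so by using the lower bound of $x_k$ within block $k$ and its upper bound against the later blocks. Its coefficients lie on $m$ different scales, whereas a mingling inequality gives one common coefficient to all the variables whose two bounds it uses. The next procedure allows any number of scales.

## 3. A mingling procedure

Until Section 3.5 we assume that all bounds are finite and that

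$$1\le a_1\le a_2\le\dots\le a_n .$$

Let $B=|b|+\sum_i a_iu_i$. Under these assumptions, $\hat x_i=2x_i^*$ if $x_i^*\le u_i/3$, and $\hat x_i=(u_i+x_i^*)/2$ otherwise.

**3.1. The downward pass.** We construct a random integer vector $X$ with mean $\hat x$. Its outcomes are called *scenarios*. The deficit that remains before $X_i$ is chosen is

$$D_i=b-\sum_{k>i}a_kX_k .$$

Start with one scenario, in which $D_n=b$, and process $i=n,\dots,1$.

For an integer $\theta$, define

$$q_i(\theta)=\min\big\{u_i,\ \lceil (D_i-\theta)/a_i\rceil^+\big\}.$$

This is the number of units of variable $i$ needed to reduce the deficit to $\theta$ or below, truncated at $u_i$. Its mean is nonincreasing in $\theta$, equals $u_i$ at $\theta=-B$, and equals $0$ at $\theta=B$. We can therefore choose an integer $\theta_i\in[-B,B]$ with

$$\mathbb E\,q_i(\theta_i)\le\hat x_i\le\mathbb E\,q_i(\theta_i-1).$$

Set $X_i=q_i(\theta_i)$. Then switch the scenarios to $X_i=q_i(\theta_i-1)$ one at a time until $\mathbb EX_i=\hat x_i$, splitting the last scenario in two if necessary. With either value of $X_i$ we have

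$$X_i<u_i\ \Rightarrow\ D_{i-1}\le\theta_i,\qquad\qquad X_i>0\ \Rightarrow\ D_{i-1}+a_i\ge\theta_i . \tag{5}$$

At the end there are at most $n+1$ scenarios, and $(X,D_0^+)\in K$ in each of them. Let

$$\hat s=\mathbb E\,D_0^+ .$$

This gives the convex combination in Theorem 1.

**3.2. The upward pass.** We now choose $\pi_1,\dots,\pi_n\in\{0,1,2,4,\dots\}$, in this order. Treat $s$ as an integer variable $x_0$ with $a_0=\pi_0=1$ and $u_0=\infty$. Once $\pi_1,\dots,\pi_i$ are fixed, define for integers $t$ and $v$

$$V_i(t)=\min\Big\{\sum_{k=0}^i\pi_kx_k:\ \sum_{k=0}^ia_kx_k\ge t\Big\},\qquad F_i(v)=\max\Big\{\sum_{k=0}^ia_kx_k:\ \sum_{k=0}^i\pi_kx_k\le v\Big\}.$$

Both optimizations are over integers $0\le x_k\le u_k$, and $F_i(v)=-\infty$ for $v<0$. Both functions are nondecreasing, $V_0(t)=t^+$, and

$$V_i(t)\le v\iff t\le F_i(v). \tag{6}$$

Because $x_0$ is unbounded, every optimal solution for $F_i(v)$ spends the whole budget $v$. For the same reason, $F_i(v)-F_i(v-c)\ge c$ for $v,c\ge0$.

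Let $v_i=V_{i-1}(\theta_i)$. If $v_i=0$, put $\lambda_i=0$. Otherwise let $\lambda_i$ be the largest $c\in\{1,2,4,\dots\}$ such that

$$F_{i-1}(v_i)-F_{i-1}(v_i-c)\le a_i . \tag{7}$$

The value $c=1$ satisfies (7), since we may delete one unit of positive cost from an optimal solution, and $a_k\le a_i$ for $k<i$. Also, (7) forces $c\le a_i$. So $\lambda_i$ is well defined and $\lambda_i\le a_i$. Set

$$\pi_i=\begin{cases}2\lambda_i,& x_i^*\le u_i/3,\\ \lambda_i,& x_i^*>u_i/3.\end{cases} \tag{8}$$

The *dyadic mingling inequality* is

$$\sum_{i=1}^n\pi_ix_i+s\ \ge\ \gamma:=V_n(b). \tag{9}$$

It is valid for $K$ by the definition of $V_n$, because for integer $x$ the least feasible value of $s$ is an integer.

The next lemma is the reason for using powers of two and for sorting the variables.

**Lemma 2.** *Let $F=F_{i-1}$, let $c\in\{1,2,4,\dots\}$, and let $0\le v\le v'$. If $F(v)-F(v-c)\le a_i$, then $F(v')-F(v'-c)\le a_i$.*

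*Proof.* The hypothesis forces $v\ge c$. Let $x'$ be optimal for $F(v')$ and let $x$ be optimal for $F(v-c)$. If $x'_k\ge1$ for some $k$ with $\pi_k\ge c$, deleting one unit of $x'_k$ gives

$$F(v'-c)\ge F(v')-a_k\ge F(v')-a_i .$$

Otherwise, every positive $\pi_k$ on the support of $x'$ divides $c$. Both budgets are tight, so

$$\pi(x'-x)^+\ge v'-(v-c)\ge c .$$

Take the units of $(x'-x)^+$ in nonincreasing order of $\pi_k$. Each partial sum of their costs is a multiple of the next positive cost, so the partial sums cannot jump over $c$. Hence there is an integer vector $z$ with $0\le z\le(x'-x)^+$ and $\pi z=c$.

The vector $x+z$ respects the bounds and is feasible for $F(v)$. Thus $az\le F(v)-F(v-c)\le a_i$. Since $x'-z$ is feasible for $F(v'-c)$, we get $F(v'-c)\ge F(v')-a_i$. □

Let

$$\Delta_i(t)=V_{i-1}(t)-V_{i-1}(t-a_i)$$

be the saving obtained from one unit of variable $i$ at deficit $t$. This function need not be monotone. However, the threshold of the downward pass separates its large values from its small values up to a factor two.

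**Lemma 3.** *We have $\Delta_i(t)\ge\lambda_i$ for $t\ge\theta_i$, and $\Delta_i(t)\le2\lambda_i$ for $t\le\theta_i$.*

*Proof.* Write $V=V_{i-1}$ and $F=F_{i-1}$. If $v_i=0$, then $\lambda_i=0$ and $V$ vanishes for $t\le\theta_i$, so both claims hold. Suppose $v_i\geq1$.

Let $t\ge\theta_i$. Then $V(t)\ge v_i$, and Lemma 2 gives

$$F(V(t)-\lambda_i)\ge F(V(t))-a_i\ge t-a_i .$$

By (6), $V(t-a_i)\le V(t)-\lambda_i$.

Now let $t\le\theta_i$ and put $v=V(t-a_i)+2\lambda_i$. We must show that $V(t)\le v$. This is clear if $v\ge v_i$. If $v<v_i$, recall that (7) fails for $c=2\lambda_i$. Lemma 2 then gives

$$F(v)>F(v-2\lambda_i)+a_i\ge t,$$

and (6) applies again. □

**3.3. Strength.** We can now compare the outputs of the two passes.

**Proposition 1.** Inequality (9) satisfies $\gamma-\pi x^*\ge\hat s$.

*Proof.* Fix $i$ and a scenario. Choose an integer $k\in[0,u_i]$ with

$$V_i(D_i)=\pi_ik+V_{i-1}(D_i-a_ik).$$

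Note that $D_i-a_ik=D_{i-1}+a_i(X_i-k)$.

If $k>X_i$, then $X_i<u_i$, and (5) gives $D_{i-1}\le\theta_i$. By Lemma 3,

$$V_{i-1}(D_i-a_ik)-V_{i-1}(D_{i-1})=-\sum_{j=0}^{k-X_i-1}\Delta_i(D_{i-1}-ja_i)\ \ge\ 2\lambda_i(X_i-k).$$

If $k<X_i$, then $X_i>0$, and (5) gives $D_{i-1}+a_i\ge\theta_i$. By Lemma 3,

$$V_{i-1}(D_i-a_ik)-V_{i-1}(D_{i-1})=\sum_{j=1}^{X_i-k}\Delta_i(D_{i-1}+ja_i)\ \ge\ \lambda_i(X_i-k).$$

In all cases, therefore,

$$V_i(D_i)-V_{i-1}(D_{i-1})\ \ge\ \pi_ik+\min\{\lambda_i(X_i-k),\ 2\lambda_i(X_i-k)\}. \tag{10}$$

Suppose $x_i^*\le u_i/3$, so that $\pi_i=2\lambda_i$. The right-hand side of (10) is then at least $\lambda_iX_i$. The mean of this bound is $\lambda_i\hat x_i=\pi_ix_i^*$.

Suppose instead that $x_i^*>u_i/3$, so that $\pi_i=\lambda_i$. The right-hand side of (10) is then at least $\lambda_i(2X_i-u_i)$. The mean of this bound is $\lambda_i(2\hat x_i-u_i)=\pi_ix_i^*$.

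Taking means in (10) and summing over $i$ gives $V_n(b)-\mathbb E\,V_0(D_0)\ge\pi x^*$, which is the claim. □

**3.4. Computation.** The functions $F_i$ may have exponentially many pieces, but they are evaluated by a rounding recursion.

**Proposition 2.** The two passes take $O(n^2\log(2B))$ arithmetic operations on numbers of polynomial size.

*Proof.* In the downward pass, each $\theta_i$ is found by bisection, at $O(n)$ operations per trial. A switch increases $X_i$ by zero or one. Hence all scenario probabilities remain integer multiples of $1/Q$, where $Q$ is a common denominator of $\hat x$.

For the upward pass, we have

$$F_i(v)=\max_{0\le k\le u_i}\{a_ik+F_{i-1}(v-\pi_ik)\}\qquad(v\ge0).$$

If $\pi_i=0$, then $k=u_i$ is optimal. If $\pi_i>a_i$, then $k=0$ is optimal.

Otherwise, let $\tau_i$ be the least $v\ge0$ with $F_{i-1}(v)-F_{i-1}(v-\pi_i)\le a_i$. This inequality holds at $v=\pi_i+\sum_{1\le k<i}\pi_ku_k\le2B$, because an optimal solution there has $x_0\ge\pi_i$. By Lemma 2, it holds exactly for $v\ge\tau_i$, so $\tau_i$ can be found by bisection. Raising $k$ by one does not decrease the objective precisely when $v-\pi_ik\ge\tau_i$. An optimal choice is therefore

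$$k=\min\Big\{u_i,\ \Big(\Big\lfloor\frac{v-\tau_i}{\pi_i}\Big\rfloor+1\Big)^+\Big\}.$$

With the earlier thresholds stored, one evaluation of $F_i$ takes $O(n)$ operations. Each of $v_i$, $\lambda_i$, $\tau_i$ and $\gamma$ is found with $O(\log(2B))$ evaluations, using (6) for $v_i$ and $\gamma$. □

**3.5. General signs and bounds.** We now remove the standing assumptions.

*Proof of Theorem 1.* If all bounds are finite, complement the variables with $a_i<0$ and sort. Formula (2) is consistent with complementing, so Propositions 1 and 2 give the result.

Otherwise, replace each infinite bound by an integer $U\ge3\max_ix_i^*$, and call the resulting set $K_U$. This does not change $\hat x$. Apply the procedure to $K_U$ and write its output in the original variables. The convex combination consists of points of $K$, and (3) holds. It remains to choose $U$ so that the inequality is valid for $K$.

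We have $|\pi_i|\le2|a_i|$. We also have $\gamma\ge\pi x^*$ by (3), and $\gamma\le b^+$ because $(0,b^+)\in K_U$. So the encoding lengths of the integers $\pi_i$ and $\gamma$ have a polynomial bound that does not depend on $U$.

If the inequality is not valid for $K$, then the system

$$ax+s\ge b,\qquad \pi x+s\le\gamma-1,\qquad 0\le x\le u,\qquad s\ge0$$

has an integer solution. A rational linear system with an integer solution has one whose encoding length is bounded by a fixed polynomial in that of the system [20, Section 17.1]. We can thus choose $U$ in advance, with polynomial encoding length, so that such a solution would lie in $K_U$. This would contradict validity for $K_U$. □

**Example 1.** Consider the row

$$25x_1+400x_2-3y_1-50y_2+s\ge0$$

with binary $x$ and $y$. The point $x=(\frac1{16},\frac1{64})$, $y=(\frac12,\frac18)$, $s=0$ satisfies it. In the variables $(1-y_1,\,x_1,\,1-y_2,\,x_2)$ we have $a=(3,25,50,400)$ and $b=53$, and (2) gives $(\frac34,\frac18,\frac{15}{16},\frac1{32})$.

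The downward pass finds $\theta=(3,3,53,53)$. It leaves deficit $25$ with probability $\frac1{32}$, deficit $3$ with probability $\frac4{32}$, and no positive deficit otherwise. Thus $\hat s=\frac{37}{32}$.

The upward pass finds $\lambda=(2,2,16,16)$, $\pi=(2,4,16,32)$ and $\gamma=18$. In the original variables the cut is

$$4x_1+32x_2-2y_1-16y_2+s\ge0,$$

and the point violates it by $\frac94\ge\hat s$.

## 4. Other single-row sets

Throughout this section the integer variables have finite bounds, and we use the normalization of Section 3.

Subtracting an integer $\beta$ from $b$, from every $D_i$ and from every $\theta_i$ preserves (5). Hence the same random vector $X$ serves for all right-hand sides. For each $\beta$, one upward pass gives an affine function $\ell_\beta$ with

$$\ell_\beta(x)\le(b-\beta-ax)^+\ \text{ for all integer } 0\le x\le u,\qquad \ell_\beta(x^*)\ge\mathbb E\,(D_0-\beta)^+ . \tag{11}$$

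**4.1. Convex functions of a row.** Sets of the form $s\ge h(b-ax)$ arise, for example, in expected utility maximization [15].

**Proposition 3.** Let $h$ be convex and nondecreasing on the integers in $[-B,B]$. There is an affine function $\ell$ such that $\ell(x)\le h(b-ax)$ for all integer $0\le x\le u$, and $\ell(x^*)\ge\mathbb E\,h(b-aX)$.

*Proof.* Write $h(t)=h(-B)+\sum_{\beta=-B}^{B-1}\mu_\beta(t-\beta)^+$ with $\mu_\beta\ge0$. Take $\ell=h(-B)+\sum_\beta\mu_\beta\ell_\beta$ and apply (11). □

The inequality $s\ge\ell(x)$ therefore has the strength guarantee (3). Computing it takes one upward pass for each nonzero $\mu_\beta$.

**Remark 1.** Let $Z$ be any random integer vector in the box with mean $x^*$. Then

$$\mathbb E\,h(b-aX)\le\ell(x^*)\le\mathbb E\,h(b-aZ).$$

So one greedy coupling with mean $\hat x$ is at least as good as every coupling with mean $x^*$, simultaneously for all nondecreasing convex $h$.

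**4.2. Bounded continuous variables.** Let $K'$ be the set obtained from (1) by using the row

$$ax+\sum_{j=1}^py_j+s\ge b,\qquad 0\le y_j\le w_j,$$

where the $y_j$ are continuous and the $w_j$ are positive integers. Bounded continuous variables with rational data can be put in this form by scaling and complementing.

It is customary to replace some $y_j$ by their bounds and to merge the others into $s$. For divisible coefficients and unbounded integer variables, this loses nothing [7, 21]. For arbitrary coefficients, it loses nothing beyond the displacement (2).

**Proposition 4.** Given rational $x^*$ and $y^*$ within the bounds, one can compute in polynomial time a set $C\subseteq\{1,\dots,p\}$, a valid inequality $\pi x+\sum_{j\in C}y_j+s\ge\gamma$ for $K'$, and a point $(\hat x,y^*,\hat s)\in\operatorname{conv}(K')$ such that $\gamma-\pi x^*-\sum_{j\in C}y_j^*\ge\hat s$.

*Proof.* Continue the downward pass from $R_0=D_0$. For $j=1,\dots,p$, set

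$$Y_j=\min\{w_j,(R_{j-1}-\eta_j)^+\},\qquad R_j=R_{j-1}-Y_j,$$

where $\eta_j$ is chosen so that $\mathbb EY_j=y_j^*$. This is a piecewise linear equation in one unknown. Each step multiplies the common denominator of the deficits by a number of polynomial encoding length. Put $\hat s=\mathbb ER_p^+$. Then $(\hat x,y^*,\hat s)\in\operatorname{conv}(K')$.

Now let $\beta_p=0$ and process $j=p,\dots,1$.

If $\eta_j\ge\beta_j$, put $j$ in $C$ and set $\beta_{j-1}=\beta_j$. Since $Y_j>0$ implies $R_j\ge\eta_j$, we have

$$(R_{j-1}-\beta_{j-1})^+=Y_j+(R_j-\beta_j)^+ .$$

If $\eta_j<\beta_j$, set $\beta_{j-1}=\beta_j+w_j$. Either $Y_j=w_j$ or $R_j\le\eta_j$, and in both cases

$$(R_{j-1}-\beta_{j-1})^+\ge(R_j-\beta_j)^+ .$$

Summing and taking means gives $\mathbb E(D_0-\beta_0)^+\ge\sum_{j\in C}y_j^*+\hat s$, where $\beta_0=\sum_{j\notin C}w_j$. On $K'$ we have $s+\sum_{j\in C}y_j\ge(b-\beta_0-ax)^+$. By (11), the inequality $s+\sum_{j\in C}y_j\ge\ell_{\beta_0}(x)$ has the required properties. □

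## 5. Connections with other inequalities

In this section we compare the new inequalities with established families and show that those families have no constant factor.

**5.1. Mingling and superadditive lifting.** The mingling inequality of [1] gives coefficient $b$ to a set $I^+$ of variables with $a_i>b$. A variable with $a_j<0$ receives the coefficient $V(b)-V(b-a_j)$, where $V$ is the value function of Section 3.2 for the variables in $I^+$ and $s$. Since all costs in $I^+$ are equal, $V$ is computed greedily, and the nested mingling sets record the greedy solutions. Lemma 2 shows that a greedy computation remains possible when the costs are powers of two.

We now show that many different costs are necessary. Say that a valid inequality $\pi x+s\ge\gamma$ *needs both bounds* of $x_i$ if deleting either one of these bounds from (1) makes it invalid. Its *order* is the least size of a set $\Lambda$ that contains $|\pi_i|$ or $|a_i-\pi_i|$ for each such variable. The order is unchanged by complementing. The known families have the following orders.

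- MIR inequalities, group cuts and knapsack cover inequalities use one bound of each variable, so they have order zero.
- The mingling and two-step mingling inequalities [1], and the $n$-step mingling inequalities [2], use upper bounds only on $I^+$, where $\pi_i$ is constant. They have order at most one. So do their symmetric versions, in which $a_i-\pi_i$ is constant on the corresponding set. This includes the cover and pack inequalities that [1] identifies as special cases.
- An inequality obtained from a seed on $q$ variables by one phase of superadditive lifting [14] has order at most $q$, provided the lifting uses only the bound at which each lifted variable was fixed.

**Proposition 5.** Let $R$ be defined by the bounds and all valid inequalities for $S_m$ of order at most $q$. If $R$ has factor $\kappa$, then $\kappa^2\ge n/(4q+12)$.

*Proof.* By Lemma 1, it suffices to show that $z(q+2)\in R$. Let

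$$\sum_kc_kx_k-\sum_kp_ky_k+s\ge-g \tag{12}$$

be valid and of order at most $q$. Evaluate it at the origin and at the feasible points whose nonzero entries are $(x_k=1)$, $(x_k=y_k=1)$ and $(y_k=1,\ s=d_k)$. This gives

$$g\ge0,\qquad c_k\ge-g,\qquad p_k\le c_k+g,\qquad p_k\le d_k+g. \tag{13}$$

Put $\omega_k=p_k-c_k/m$, so that $\omega_k\le d_k+2g$. Call $k$ *active* if $\omega_k>d_k/m+2g$, and let $N$ be the number of active indices. Since $\sum_k1/d_k\le\frac12$, the violation of (12) at $z(\sigma)$ is

$$\sum_k\frac{\omega_k}{d_k}-g-\sigma\ \le\ N+1-\sigma .$$

It remains to prove that $N\le q+1$.

If $k$ is active, then (13) gives $p_k>d_k/m+g$, and hence $c_k>d_k/m$. It also gives $c_k/m<d_k-g$. Thus

$$p_k>\frac{d_k}m+g,\qquad \frac{d_k}m<c_k<md_k,\qquad g<d_k. \tag{14}$$

Let $k<l$ both be active. If the upper bound of $x_k$ is deleted, the point with nonzero entries $y_l=1$ and $x_k=d_l/a_k$ becomes feasible. By (14), the left-hand side of (12) there is less than

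$$\frac{md_kd_l}{a_k}-\frac{d_l}m-g\le-g .$$

If the lower bound of $x_k$ is deleted, the point with nonzero entries $x_l=1$ and $x_k=-a_l/a_k$ becomes feasible. The left-hand side there is less than

$$md_l-\frac{d_k}{m}\cdot\frac{a_l}{a_k}=md_l-\frac{M^{l-k}d_l}m\le-md_l<-g .$$

Hence (12) needs both bounds of $x_k$ for every active $k$ except possibly the last. For active $k$, both $c_k$ and $a_k-c_k$ lie in the interval $(d_k/m,\,a_k)$. These intervals are disjoint for different $k$. Therefore $N-1\le q$. □

**5.2. Split cuts.** MIR cuts obtained after arbitrary aggregation of the row and the bounds are split cuts [8, 16]. Let $P^0$ be the linear relaxation of $S_m$, and let $P^r$ be the split closure of $P^{r-1}$. Each $P^r$ is convex, contains $S_m$, and is closed under increasing $s$.

We use the following sufficient condition. A point belongs to $P^r$ if, for every linear form $\rho$ in $(x,y)$ with integer coefficients, it is a convex combination of points of $P^{r-1}$ at which $\rho$ is an integer.

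**Proposition 6.** If $P^r$ has factor $\kappa$, then $\kappa^2\ge n/2^{r+2}$.

*Proof.* We may assume $2^r\le m$, since otherwise the bound is trivial. Let $e$ be the unit vector of $s$. For an interval $L$ of blocks, let $z_L$ agree with $z(0)$ on $L$ and vanish elsewhere. We prove the following claim by induction on $r$.

*Claim. Let $L=\{k,\dots,l\}$, and let $v\in S_m$ have $s=0$ and vanish on the blocks $k,\dots,m$. Then*

$$v+t\big(z_L+(2^r-1)e\big)\in P^r\qquad\text{for }0\le t\le d_k/2^{r+2}.$$

For $r=0$, the point satisfies the row and the bounds. Let $r\ge1$, put $\sigma=2^{r-1}-1$, and fix $\rho$. If $\rho$ vanishes on the blocks of $L$, then it is an integer at the point, which lies in $P^{r-1}$ by induction.

Otherwise, let $h$ be the first block of $L$ on which $\rho$ does not vanish. Let $L^-$ and $L^+$ be the parts of $L$ before and after $h$. Let $T$ be the triangle $0\le y_h\le x_h\le1$, with all other coordinates zero. Its vertices lie in $S_m$. Define

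$$z^-=v+2t(z_{L^-}+\sigma e),\qquad z^+=v+v'+md_h(z_{L^+}+\sigma e),\qquad v'\in T.$$

By induction $z^-\in P^{r-1}$, and $\rho(z^-)=\rho(v)$ is an integer.

If $L^+\ne\emptyset$, then $md_h\le d_{h+1}/2^{r+1}$. The induction hypothesis, applied to $v$ plus each vertex of $T$, and convexity show that $z^+\in P^{r-1}$ for every $v'\in T$. If $L^+=\emptyset$, this is immediate. The values of $\rho$ at the vertices of $T$ are integers and are not all equal, so $\rho(T)$ contains an interval of length one. Choose $v'$ so that $\rho(z^+)$ is an integer, and denote its two coordinates in block $h$ by $(x',y')$.

With $\mu=t/(md_h)$, form the following combination:

- $z^-$, with weight $\frac12$;
- $z^+$, with weight $\mu$;
- $v$ modified by $x_h=1$, with weight $\mu(1-x')$;
- $v$ modified by $y_h=1$ and $s=d_h$, with weight $\mu(m-y')$;
- $v$, with the remaining weight.

The remaining weight is nonnegative, since $(m+2)\mu\le2t/d_h\le\frac12$. All five points lie in $P^{r-1}$, and $\rho$ is an integer at each. The combination agrees with $v+tz_L$ in $(x,y)$. Its $s$-coordinate is at most $t(2\sigma+1)=t(2^r-1)$. Increasing $s$ in all five points proves the claim.

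Finally, take $v=0$, $L=\{1,\dots,m\}$ and $t=1$, which is allowed because $2^{r+2}\le4m\le d_1$. We obtain $z(2^r-1)\in P^r$, and Lemma 1 completes the proof. □

In particular, at least $\log_2n-4$ rounds of split cuts are needed on $S_m$ to match the guarantee that Theorem 1 obtains from one inequality per point.

## 6. Final remarks

Upper bounds can be incorporated into a direct cut procedure well enough to approximate the convex hull of every set (1) within a constant factor. Doing so requires using both bounds of many variables at many different scales, which MIR and mingling inequalities do not do. Restricting the cut coefficients to powers of two makes this computationally possible. The procedure accepts any rational base row, so it can follow the usual aggregation step [16].

The results have three limitations. Inequality (9) need not define a facet, and it need not dominate a particular MIR or mingling cut. The coefficients of $S_m$ have up to $O(m^2\log m)$ bits, so the lower bounds of Section 5 do not describe rows with small coefficients. Finally, the guarantee is a worst-case statement, and we have not tested the cuts computationally.

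## References

[1] A. Atamtürk and O. Günlük. Mingling: mixed-integer rounding with bounds. *Mathematical Programming*, 123:315–338, 2010.

[2] A. Atamtürk and K. Kianfar. $n$-step mingling inequalities: new facets for the mixed-integer knapsack set. *Mathematical Programming*, 132:79–98, 2012.

[3] D. Bienstock and B. McClosky. Tightening simple mixed-integer sets with guaranteed bounds. *Mathematical Programming*, 133:337–363, 2012.

[4] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming*, 171:331–359, 2018.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 106–115, 2000.

[6] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20:343–352, 2002.

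[7] W.-K. Chen and Y.-H. Dai. Combinatorial separation algorithms for the continuous knapsack polyhedra with divisible capacities. arXiv:1907.03162, 2019.

[8] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[9] R. Fukasawa and M. Goycoolea. On the exact separation of mixed integer knapsack cuts. *Mathematical Programming*, 128:19–41, 2011.

[10] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[11] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17:416–429, 1969.

[12] K. Grobben, P. F. S. Moura, and H. Yaman. Covering and packing mixed-integer linear programs with a fixed number of constraints: approximation and convex hull. arXiv:2512.02571, 2025.

[13] M. Hartmann and T. Olmstead. Solving sequential knapsack problems. *Operations Research Letters*, 13:225–232, 1993.

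[14] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh. Sequence independent lifting in mixed integer programming. *Journal of Combinatorial Optimization*, 4:109–129, 2000.

[15] K. Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358, 2026.

[16] H. Marchand and L. A. Wolsey. Aggregation and mixed integer rounding to solve MIPs. *Operations Research*, 49:363–371, 2001.

[17] M. W. Padberg. A note on zero-one programming. *Operations Research*, 23:833–837, 1975.

[18] Y. Pochet and R. Weismantel. The sequential knapsack polytope. *SIAM Journal on Optimization*, 8:248–264, 1998.

[19] G. Puccetti and L. Rüschendorf. Computation of sharp bounds on the distribution of a function of dependent risks. *Journal of Computational and Applied Mathematics*, 236:1833–1840, 2012.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

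[21] L. A. Wolsey and H. Yaman. Continuous knapsack sets with divisible capacities. *Mathematical Programming*, 156:1–20, 2016.
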